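# The Price of a Small Crawford Number in the Private Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bounds of [Hu et al., 2023] for the private (sparse) Generalized Eigenvalue Problem (GEP) grow polynomially in the inverse $\kappa$ of the restricted Crawford number. We ask how much of this dependence privacy forces. For Gaussian canonical correlation analysis in dimension $d$, with eigengap $\gamma$ and accuracy $\alpha$, we show that the sample complexity under $\rho$-Concentrated Differential Privacy (CDP) is
$$\Theta\Big(\frac{d}{\alpha^2\gamma^2}+\frac{d}{\alpha\gamma\sqrt\rho}+\sqrt{\frac{d\log\kappa}{\rho}}\Big).$$
Ill-conditioning is therefore free up to $\kappa=e^d$. For $s$-sparse eigenvectors the answer changes. For small $\rho$, the sample complexity is $\Theta\big((s+\sqrt{s\log d})/(\alpha\gamma\sqrt\rho)\big)$ when $\kappa=O(1)$, and $\Theta\big(s\sqrt\kappa/(\alpha\gamma\sqrt\rho)\big)$ when $\kappa\le\log(ed/s)\le s$. This polynomial dependence occurs neither without privacy nor under $\epsilon$-DP, for which we find the rate for all $s,d,\kappa$. The upper bounds also cover principal component analysis, and discriminant analysis and sliced inverse regression with Gaussian classes. Our algorithms are not computationally efficient.

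## 1 INTRODUCTION

Principal component analysis (PCA), canonical correlation analysis (CCA), Fisher's discriminant analysis (FDA) and sliced inverse regression (SIR) each maximize a ratio $v^TAv/v^TBv$. [Hu et al., 2023] gave CDP algorithms for this common problem and compared CDP with $\epsilon$-DP. Their rates treat the Crawford number of $(A,B)$ as a constant.

That number is small whenever a few features are nearly collinear. Without privacy this is harmless if we measure error by the $B$-angle, which in CCA, FDA and SIR records how well the estimated score correlates with the optimal one. A private algorithm is in a harder position, since it must shape its noise according to $B$, and $B$ is itself sensitive.

*What does a small Crawford number cost under privacy?* Our contributions are the following.

- In the low dimensional case we determine the sample complexity up to constants. The Crawford number enters through one additive term, $\sqrt{d\log\kappa/\rho}$. Earlier techniques give $d^{3/2}\sqrt{\log\kappa/\rho}$ or $d\log\kappa/\sqrt\rho$. At $\kappa=e^d$ both are quadratic in $d$, while ours is linear.
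- In the sparse case we give a support selection method whose privacy cost scales as $\sqrt\kappa(s+\sqrt{s\log d})$, in place of the usual $s\log d$. For Gaussian sparse PCA with constant gap, the exact privacy term of the squared error is thus $(s^2+s\log d)/(n^2\rho)$ for small $\rho$.
- We prove that the factor $\sqrt\kappa$ is necessary for $\kappa\le\log(ed/s)\le s$. Our bounds also show that the separation between $\epsilon$-DP and CDP is not monotone in $\kappa$. For fixed $s$ it is of order $\sqrt{\log d}$ at $\kappa=O(1)$, falls to $O(\log\log d)$ at $\kappa\asymp\log^2 d$, and is unbounded as $\kappa\to\infty$.

All proofs are in the Supplementary Materials.

## 2 RELATED WORK

The restricted Crawford number governs the analyses of [Tan et al., 2018] and [Hu et al., 2023]. The latter assumes records of bounded norm, so its upper bounds are not comparable with our Gaussian lower bounds. Our loss is a form of the prediction loss of [Gao et al., 2017].

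Well-conditioned private PCA and SIR are studied in [Cai et al., 2024, Xia et al., 2024]. For Gaussian data of condition number $\kappa$, the CDP preconditioner of [Kamath et al., 2019] uses $\tilde O(d^{3/2}\sqrt{\log\kappa/\rho})$ samples. Reductions from robustness [Asi et al., 2023, Hopkins et al., 2023, Anderson et al., 2025] pay $d\log\kappa/\epsilon$ for a $d$-dimensional parameter. Under $(\epsilon,\delta)$-DP the dependence can be removed [Liu et al., 2022], but that guarantee does not imply CDP.

For sparse problems, noisy hard thresholding pays at least $s\log d$ [Cai et al., 2021, Xia et al., 2024]. Recent work treats sparse PCA [Kumar et al., 2026] and support recovery under a minimum signal condition [Gu and Cai, 2026]. We know of no earlier sharp dependence on the Crawford number.

We borrow several tools:

- the exponential mechanism [McSherry and Talwar, 2007] and minimum distance functionals [Donoho and Liu, 1988];
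- the infimum extension of [Borgs et al., 2018], which we localize;
- propose-test-release [Dwork and Lei, 2009], and mixing with the uniform law to remove $\delta$ (see [Lin et al., 2025]);
- multiscale thresholds that avoid a union bound, in the spirit of [Ghazi et al., 2021];
- private Fano arguments [Acharya et al., 2021] and the tracing attack of [Cai et al., 2021], in its score form.

## 3 PRELIMINARIES

**Notations:** Throughout, $2\le s\le d$ and $\alpha,\gamma,\rho,\epsilon\in(0,1]$. Put $\ell=\log(ed/s)$ and $V=s\ell$. We write $\|x\|_O$ for the Euclidean norm of $x$ restricted to $O\subseteq[d]$, and $B_F$ for a principal submatrix. Constants $C,c$, and those hidden by $\lesssim$ and $\asymp$, depend only on the constant $C_0$ below.

**Definition 1.** Datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $\epsilon$-DP if $D_\infty(\mathcal A(D)\|\mathcal A(D'))\le\epsilon$ for all neighbors. It is $\rho$-CDP if $D_a(\mathcal A(D)\|\mathcal A(D'))\le a\rho$ for all neighbors and all $a>1$. Here $D_a$ is the Rényi divergence.

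**Lemma 1** ([Bun and Steinke, 2016]). $\epsilon$-DP implies $\epsilon^2/2$-CDP. Adding $\mathcal N(0,1/\rho)$ to a statistic of sensitivity 1 is $\rho/2$-CDP. CDP parameters add under adaptive composition. At Hamming distance $H$, the outputs of a $\rho$-CDP algorithm have KL divergence at most $\rho H^2$.

**Definition 2 (DP-GEP).** A model is a known set $\mathcal P$ of distributions, each with a symmetric pair $(A_P,B_P)$, $B_P\succ0$. Let $\|w\|_P^2=w^TB_Pw$, and let $v_P$ be a leading generalized eigenvector with $\|v_P\|_P=1$. The loss
$$L_P(v)=\min_{a\in\mathbb R}\|v_P-av\|_P$$
is the sine of the $B_P$-angle between $v$ and $v_P$. Let $n_\rho$ be the least $n$ for which some $\rho$-CDP algorithm, given $D\sim P^n$, achieves $L_P\le\alpha$ with probability $0.9$ for every $P\in\mathcal P$. Define $n_\epsilon$ likewise for $\epsilon$-DP.

**Assumption 1.** For each pair $(A,B)$ in the model:

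1. $-B\preceq A\preceq B$, and the top two generalized eigenvalues differ by at least $\gamma$.
2. The leading eigenvector has support $S$ with $|S|\le s$.
3. $B_{jj}\le1$ for all $j$, and $B_S\preceq I$.
4. $w^TBw\ge\|w\|_2^2/\kappa$ for all $2s$-sparse $w$.

The restricted Crawford number $\mathrm{cr}(2s)$ is the minimum of $\sqrt{(w^TAw)^2+(w^TBw)^2}$ over $2s$-sparse unit vectors. Given item 1, item 4 says that $\mathrm{cr}(2s)\ge1/\kappa$, up to a factor $\sqrt2$.

**Assumption 2.** There are $C_0\ge1$ and a class $\mathcal H$ of events, of VC dimension at most $C_0V$, with the following property. Let $\Delta(P,Q)=\sup_{H\in\mathcal H}|P(H)-Q(H)|$. If $P,Q\in\mathcal P$ and $\phi:=C_0\Delta(P,Q)\le1$, then for all $2s$-sparse $w$,
$$|w^T(A_P-A_Q)w|\le\phi\|w\|_P^2,\qquad |w^T(B_P-B_Q)w|\le\phi\|w\|_P^2 .$$

**Theorem 1.** Assumption 2 holds, with $C_0$ independent of $d,s,\kappa,\gamma$, in the following models.

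- **PCA:** $z\sim\mathcal N(0,A)$ with $A\preceq B=I$.
- **CCA:** $z=(x,y)\sim\mathcal N(0,A+B)$, where $B=\mathrm{diag}(\Sigma_x,\Sigma_y)$.
- **FDA and SIR:** $x\mid Y=k\sim\mathcal N(\mu_k,\Sigma)$, with class probabilities bounded below by a constant, $A=\mathrm{Cov}(\mathbb E[x|Y])$ and $B=\mathrm{Cov}(x)$.

For a dataset $D$ with empirical law $P_D$, define
$$R_Q(D)=n\Delta(P_D,Q),\qquad R(D)=\inf_{Q\in\mathcal P}R_Q(D).$$
Both have sensitivity 1. The VC inequality [Vershynin, 2018, Theorem 8.3.23] gives $\mathbb ER_P(D)\lesssim\sqrt{nV}$ for $D\sim P^n$. Hence, with probability $0.99$,
$$R_P(D)\le r_0:=C\sqrt{nV}.\tag{1}$$

## 4 LOW DIMENSION CASE

We describe the method for any family $\mathcal F$ of $s$-subsets of $[d]$, since Section 5 reuses it. The low dimensional case is $s=d$ and $\mathcal F=\{[d]\}$.

Let $\mu$ be the law of $(F,v)$, where $F$ is uniform in $\mathcal F$ and $v$ is uniform on the unit sphere of $\mathbb R^F$. For $Q\in\mathcal P$ with $B=B_Q$, define two probability densities with respect to $\mu$:
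$$\pi_Q(F,v)=\frac{\det(B_F)^{1/2}}{(v^TBv)^{s/2}},\qquad f_Q\propto\pi_Q\,e^{-WL_Q(v)/\alpha}.$$
Given $F$, the first is the angular central Gaussian law [Tyler, 1987], under which $B_F^{1/2}v$ has a uniform direction.

These densities change slowly with $Q$, at a rate independent of $\kappa$. We can therefore sample from them privately on datasets near the model. Farther away we fade to $\mu$. The fade must suppress densities as large as $\kappa^{s/2}$, and a Gaussian tail does so within $O(\sqrt{s\log\kappa/\rho})$ changes of a record.

**Algorithm 1: DP-Angular Sampling**

1. Set $\tau=\sqrt\rho/72$ and $\nu\sim\mathcal N(0,1/\rho)$. For $\epsilon$-DP, use $\tau=\epsilon/72$ and $\nu\sim\mathrm{Lap}(2/\epsilon)$. Set $m=n/(8C_0)$ and $W=\tau n\alpha\gamma/(12C_0)$.
2. Let $p_0=\Pr(\nu\le-m/2)$ and $p_D=\Pr(\nu\le m/2-\min\{R(D),m\})$.
3. With probability $(1-p_D)/(1-p_0)$, return $v$ drawn from $\mu$.
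4. Otherwise return $v$ drawn from the density $h_D\propto g_D$, where
$$g_D=\inf\{e^{3\tau R_Q(D)}f_Q:\ Q\in\mathcal P,\ R_Q(D)\le4m\}.$$

The sample size condition is
$$n\ge C\Big(\frac V{\alpha^2\gamma^2}+\frac{s+\log|\mathcal F|}{\alpha\gamma\sqrt\rho}+\sqrt{\frac{s\log\kappa}{\rho}}\Big).\tag{2}$$
For $\epsilon$-DP, the last two terms become $(s+\log|\mathcal F|)/(\alpha\gamma\epsilon)$ and $s\log\kappa/\epsilon$.

**Theorem 2.** Under Assumptions 1 and 2 and condition (2), Algorithm 1 is $\rho$-CDP (respectively $\epsilon$-DP) on all datasets.

**Theorem 3.** Suppose also that $D$ satisfies (1), and that some vector supported in a member of $\mathcal F$ has $L_P\le\alpha/4$. Then the output has $L_P\le\alpha$ with probability at least $0.98$.

**Remark 1.** Taking $s=d$ gives the first rate in the abstract. The term containing $\kappa$ is not multiplied by $1/\alpha$ or $1/\gamma$, and no estimate of $B$ is released.

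## 5 HIGH DIMENSIONAL SPARSE CASE

If $\mathcal F$ contains all $s$-subsets, the middle term of (2) is of order $V/(\alpha\gamma\sqrt\rho)$. To improve on this we first select a support, using two penalties. A linear penalty chooses among $O(s)$ coordinates. A quadratic penalty excludes all the others. The quadratic one is very sensitive only on very unlikely outputs, which CDP permits.

Put $\Lambda=7C_0\sqrt\kappa/\gamma$ and $b=n\alpha/(20\Lambda\sqrt s)$. Let $x^Q=(n/\Lambda)|v_Q|$, with absolute values taken entrywise. For $O\subseteq[d]$ with $|O|\le s$, define
$$\Psi(O,x)=\|(x-4b)_+\|_{O^c}+\frac1{3b}\int_b^{4b}\|(y-x)_+\|_O\,dy,$$
$$c_D(O)=\inf_{Q\in\mathcal P}\{\Psi(O,x^Q)+2R_Q(D)\}.$$
The evidence for a set of coordinates $J$, and the shortfall of evidence within $O$, are
$$r_D(J)=\inf\{R_Q(D):\mathrm{supp}(v_Q)\cap J=\emptyset\}-R(D),\qquad u_D(O)=\max_{J\subseteq O}\Big\{\frac b2\sqrt{|J|}-r_D(J)\Big\}.$$
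Here $\inf\emptyset=\infty$. Taking $J=\emptyset$ shows that $u_D\ge0$.

**Algorithm 2: DP-Support Selection**

1. Set $\tau=c\sqrt\rho$ for a small constant $c$, and $h(O)=e^{-\tau c_D(O)}$.
2. Let $Z_D=\max_{|U|\le2s}\sum_{O\subseteq U,\,|O|\le s}h(O)$.
3. Give each $O$ with $|O|\le s$ the weight $w_D(O)=h(O)e^{-\tau^2u_D(O)^2}/Z_D$. Give the failure symbol $\perp$ the weight $1/100$.
4. Return an outcome with probability proportional to its weight.

**Theorem 4.** Under Assumption 1, Algorithm 2 is $\rho$-CDP on all datasets.

**Theorem 5.** Suppose Assumptions 1 and 2 hold, $D$ satisfies (1), and $n\ge Cn_1$, where
$$n_1=\frac{\kappa sV}{\alpha^2\gamma^2}+\frac{\sqrt\kappa\,(s+\sqrt V)}{\alpha\gamma\sqrt\rho}.$$
With probability at least $0.98$, Algorithm 2 returns a set that supports a vector with $L_P\le\alpha/4$.

Enlarge this set to size $s$ and run Algorithm 1 on that single support, giving each stage the budget $\rho/2$. Taking the better of the two strategies gives the following.

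**Corollary 1.** Under Assumptions 1 and 2,
$$n_\rho\lesssim\frac V{\alpha^2\gamma^2}+\min\Big\{\frac V{\alpha\gamma\sqrt\rho},\,n_1\Big\}+\sqrt{\frac{s\log\kappa}\rho},\qquad n_\epsilon\lesssim\frac V{\alpha^2\gamma^2}+\frac V{\alpha\gamma\epsilon}+\frac{s\log\kappa}\epsilon .$$

Note that $s+\sqrt V\asymp s+\sqrt{s\log d}$, because $\log d\le\ell+s$.

## 6 LOWER BOUNDS OF DP-GEP

The factor $\sqrt\kappa$ might look like an artifact of selecting the support first. The next theorem shows that it is not.

**Theorem 6.** Let $s,\kappa\ge4$, $\gamma\le1/2$ and $\alpha\le1/200$. Let $\mathcal P$ consist of the Gaussian CCA instances with scalar $y$ that satisfy Assumption 1. Then the bound on $n_\epsilon$ in Corollary 1 is tight up to a constant, and
$$n_\rho\gtrsim\frac V{\alpha^2\gamma^2}+\frac{s\sqrt{\min\{\kappa,\ell\}}+\sqrt V}{\alpha\gamma\sqrt\rho}+\sqrt{\frac{s\log\kappa}\rho}.$$
Both conclusions also hold for Gaussian PCA, with $\kappa=1$.

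**Theorem 7.** In the CCA setting of Theorem 6, if $\kappa\ge CV^2$, then $n_\rho\gtrsim V/(\alpha\gamma\sqrt\rho\,\log V)$.

**Corollary 2.** In the setting of Theorem 6, the bounds match for $s=d$ at every privacy level. For sparse problems, put $\rho=\epsilon^2$. Assume $\epsilon\le\alpha\gamma/(\sqrt\kappa V)$ in the first two rows below, and $\epsilon\le\alpha\gamma$ in the last two. Up to constants:

| Regime | $\epsilon\, n_\rho$ | $\epsilon\, n_\epsilon$ |
|---|---|---|
| $\kappa=O(1)$ | $(s+\sqrt V)/(\alpha\gamma)$ | $V/(\alpha\gamma)$ |
| $\kappa\le\ell\le s$ | $s\sqrt\kappa/(\alpha\gamma)$ | $V/(\alpha\gamma)$ |
| $CV^2\le\kappa\le d/s$ | $V/(\alpha\gamma)$, within a factor $\log V$ | $V/(\alpha\gamma)$ |
| $\log\kappa\ge V^2/(s\alpha^2\gamma^2)$ | $\sqrt{s\log\kappa}$ | $s\log\kappa$ |

## 7 CONCLUSIONS

Under CDP, a small Crawford number is almost free in low dimension, but it can cost a polynomial factor in the sparse case.

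Several questions remain. First, our algorithms optimize over the whole model, and we do not know whether these rates are attainable in polynomial time. Second, the first term of $n_1$ has an extra factor $s$, which is why our sharp sparse rates require small $\rho$. Third, the sparse CDP bounds do not match for all intermediate $\kappa$. Finally, the instances that force $\sqrt\kappa$, and those of Theorem 7, contain many strongly correlated irrelevant features. Requiring $B\preceq I$ may lower these costs.

# Supplementary Materials

## 1 Technical Lemmas

We use freely that the sine of the angle is a metric on lines.

**Lemma 2.** For a uniform direction in $\mathbb R^k$, $k\ge2$, the sine of its angle to a fixed line is at most $x\in[0,1]$ with probability between $(x/2)^{k-1}$ and $x^{k-1}$.

*Proof.* The sine has density proportional to $y^{k-2}/\sqrt{1-y^2}$, whose integral over $[0,1]$ is at most $\pi/2$. Substituting $y=xz$ gives the upper bound. Dropping the square root gives the lower bound $2x^{k-1}/(\pi(k-1))\ge(x/2)^{k-1}$. □

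**Lemma 3.** Under Assumptions 1 and 2, let $P,Q\in\mathcal P$ and $\phi=C_0\Delta(P,Q)$.

(i) If $\phi\le1$, then $|L_P(v)-L_Q(v)|\le5\phi/\gamma$ for all $s$-sparse $v$.

(ii) For any $\phi$, we have $\|x^P-x^Q\|_2\le n\Delta(P,Q)$.

*Proof.* Suppose $\phi\le1$, and let $\lambda_P,\lambda_Q\in[-1,1]$ be the top eigenvalues. Choose the sign of $v_Q$ so that
$$y:=v_Q/\|v_Q\|_P=\sqrt{1-\sigma^2}\,v_P+\sigma w,\qquad\sigma=L_P(v_Q).$$
If $\sigma>0$, then $w\in\mathrm{span}(v_P,v_Q)$ is a $B_P$-unit vector that is $B_P$-orthogonal to $v_P$. This span consists of $2s$-sparse vectors. On it, the symmetric form $(A_P-A_Q)-\lambda_Q(B_P-B_Q)$ therefore has norm at most $2\phi$ relative to $B_P$.

Since $v_P^T(A_Q-\lambda_QB_Q)v_P\le0$, we get $\lambda_Q\ge\lambda_P-2\phi$. Since $w^T(A_Q-\lambda_QB_Q)y=0$, we get $\sigma(\lambda_Q-w^TA_Pw)\le2\phi$. As $w^TA_Pw\le\lambda_P-\gamma$, it follows that $\sigma(\gamma-2\phi)\le2\phi$. Hence $\sigma\le4\phi/\gamma$.

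On $\mathrm{span}(v,v_Q)$ the two norms agree within a factor $\sqrt{1+\phi}$, so sines agree within a factor $1+\phi$. Thus $L_P(v)\le(1+\phi)L_Q(v)+\sigma$. With symmetry, this gives (i).

Next, $\|v_P-v_Q\|_P\le\sqrt2\sigma+\phi\le7\phi/\gamma$, so $\|v_P-v_Q\|_2\le\Lambda\Delta(P,Q)$. If $\phi>1$, the same bound holds because both vectors have Euclidean norm at most $\sqrt\kappa$. This gives (ii). □

**Lemma 4.** Suppose $M\ge4$ distributions have pairwise KL divergence at most $a$ and total variation distance at most $t$. On $n$ samples, the output laws of any algorithm have pairwise KL divergence at most $na$. It is also at most $\epsilon nt$ under $\epsilon$-DP, and at most $\rho(n^2t^2+nt)$ under $\rho$-CDP. If the output identifies the distribution with probability $0.9$, each applicable bound is at least $0.4\log M$.

*Proof.* The first bound is data processing. For the others, couple two samples so that their Hamming distance is dominated by $\mathrm{Bin}(n,t)$, and use group privacy and convexity of KL. The last claim is Fano's inequality. □

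## 2 Proof of Theorem 1

Let $\mathcal H$ consist of halfspaces with $2s$-sparse normals, intersected with $\{Y=k\}$ in FDA and SIR. It is a union of $e^{O(V)}$ classes of VC dimension $O(s)$. By Sauer's lemma its VC dimension is $O(V)$.

If $\mathcal N(a,\sigma^2)$ and $\mathcal N(a',\sigma'^2)$ have Kolmogorov distance $t\le1/10$, comparing their distribution functions at $a$ and $a+\sigma$ gives
$$|a-a'|+|\sigma-\sigma'|\le Ct\sigma.\tag{3}$$

For PCA, apply (3) to $\langle w,z\rangle$. For CCA, apply it to $\langle w_x,x\rangle$, $\langle w_y,y\rangle$ and $\langle w,z\rangle$. Their variances are at most $2w^TBw$, and both quadratic forms are fixed linear combinations of them.

For FDA and SIR, the class probabilities $q_k$ differ by at most $\Delta$. The conditional laws of $\langle w,x\rangle$ thus have Kolmogorov distance $O(\Delta)$. Apply (3) in each class, and use
$$w^TAw=\tfrac12\sum_{k,l}q_kq_l\langle w,\mu_k-\mu_l\rangle^2,\qquad w^TBw=w^TAw+w^T\Sigma w,$$
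together with $\langle w,\mu_k-\mu_l\rangle^2\lesssim w^TBw$. □

## 3 Proof of Theorem 2 and 3

**The densities $f_Q$.** Let $\phi=C_0\Delta(Q,Q')\le1$. Assumption 2 gives $\pi_Q\le(1+\phi)^s\pi_{Q'}$. Condition (2) gives $W\ge s$. By Lemma 3(i), the unnormalized densities differ by a factor at most $e^{6W\phi/(\alpha\gamma)}$. After normalizing, $f_Q\le e^{\tau n\Delta(Q,Q')}f_{Q'}$. In particular,
$$f_Q\le e^{\tau(R_Q+R_{Q'})}f_{Q'}\quad\text{whenever }R_Q(D),R_{Q'}(D)\le4m.\tag{4}$$
Hadamard's inequality gives $\pi_Q\le\kappa^{s/2}$. Since $L_Q\le1$ and $W/\alpha\le\tau m$, we also have $f_Q\le\kappa^{s/2}e^{\tau m}$.

**The densities $h_D$.** Suppose $R(D)\le m+1$. Since $m\ge4$, some $Q_0$ has $R_{Q_0}\le3m/2$. By (4), every $Q$ with $R_Q\le4m$ satisfies $e^{-\tau R_Q}f_Q\le g_D\le e^{3\tau R_Q}f_Q$. Therefore
$$h_D\le e^{4\tau R_Q}f_Q.\tag{5}$$

Taking $Q=Q_0$ gives $h_D\le\kappa^{s/2}e^{9\tau m}$. Also $p_0\le\frac12e^{-\rho m^2/8}$ in the Gaussian case, and $p_0=\frac12e^{-\epsilon m/4}$ in the Laplace case. So (2) ensures
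$$p_0h_D\le1/2.\tag{6}$$

If $3m<R_Q\le4m$, then (4) gives
$$e^{3\tau R_{Q_0}}f_{Q_0}\le e^{4\tau R_{Q_0}+\tau R_Q}f_Q\le e^{3\tau R_Q}f_Q .$$
The infimum defining $g_D$ may thus be restricted to $R_Q(D)\le3m$. Each such $Q$ is admissible for any neighbor $D'$, so $g_{D'}\le e^{3\tau}g_D$. If also $R(D')\le m+1$, symmetry yields $|\log(h_D/h_{D'})|\le6\tau$.

**Privacy.** Let $D,D'$ be neighbors. If both have $R\ge m$, both output laws equal $\mu$. Otherwise both have $R\le m+1$. On such datasets the output density is
$$\frac{(p_D-p_0)h_D+1-p_D}{1-p_0}=p_D\,h_D+(1-p_D)\,\frac{1-p_0h_D}{1-p_0}.$$
The right side describes two steps. First test whether $\min\{R(D),m\}+\nu\le m/2$. Then sample from $h_D$ if the test passes, and from $(1-p_0h_D)/(1-p_0)$ if it fails.

The test is $\rho/2$-CDP, or $\epsilon/2$-DP. For $x,x'\in(0,1/2]$ we have $|\log\frac{1-x}{1-x'}|\le|\log\frac x{x'}|$. By (6), the second step is therefore $6\tau$-DP in either branch. Composition proves Theorem 2.

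**Utility.** By hypothesis and Lemma 2, the set $\{L_P\le\alpha/2\}$ has $\pi_P$-mass at least $|\mathcal F|^{-1}(\alpha/8)^{s-1}$. On each sphere, $\{L_P\le x\}$ has sine diameter at most $2x$, so its mass is at most $(2x)^{s-1}$. Summing over the shells $j\alpha<L_P\le(j+1)\alpha$ gives
$$\int_{L_P>\alpha}f_P\,d\mu\le|\mathcal F|\sum_{j\ge1}(16(j+1))^{s-1}e^{-W(j-1/2)}\le2e^{-W/4},$$
because $W\ge16s+4\log|\mathcal F|$.

By (1) and (2), $4\tau R_P\le W/8$ and $R_P\le m/4$. By (5), Step 4 errs with probability at most $2e^{-W/8}\le0.01$. Step 3 is used with probability at most $2\Pr(\nu>m/4)\le0.01$. □

## 4 Proof of Theorem 4

There are finitely many supports, so the infimum $R(D)$ is approached within a single support $S_D$ of size at most $s$. Thus $r_D(J)=0$ whenever $J\cap S_D=\emptyset$, and
$$u_D(O)\ge\tfrac b2\sqrt{|O\setminus S_D|}.$$

We run Algorithm 2 only when $\tau^2b^2\ge8\log d$, and otherwise return $\perp$. This condition does not involve the data, and it holds under Theorem 5.

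Group the sets $O$ by $J=O\setminus S_D$. Each group lies within $S_D\cup J$, which has size at most $2s$. Hence, for every dataset,
$$\sum_O\frac{h(O)}{Z_D}e^{-\tau^2u_D(O)^2/2}\le\sum_Je^{-\tau^2b^2|J|/8}\le(1+1/d)^d\le e.\tag{7}$$
Put $u_D(\perp)=0$. The total weight is at least $1/100$, so under the output law on $D$,
$$\mathbb E\,e^{\tau^2u_D^2/2}\le100e+1 .$$

Let $D'$ be a neighbor and $Y=\log(w_{D'}/w_D)$. Both $c_D$ and $u_D$ have sensitivity 2, and $\log Z_D$ has sensitivity $2\tau$. Therefore
$$|Y|\le4\tau+\tau^2(4u_D+4)\le\tau(8+4\tau u_D).$$
So $Y$ has sub-Gaussian norm $O(\tau)$. It follows that $\log\mathbb Ee^{a(Y-\mathbb EY)}\le Ca^2\tau^2$ for all real $a$ [Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8].

The likelihood ratio of the two outputs is $e^Y/\mathbb Ee^Y\le e^{Y-\mathbb EY}$. For $a\ge2$, their Rényi divergence is thus at most $Ca^2\tau^2/(a-1)\le2Ca\tau^2$. For $1<a<2$ it is at most $D_2\le4C\tau^2$. Choosing $\tau=c\sqrt\rho$ finishes the proof. □

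## 5 Proof of Theorem 5

Write $x=x^P$. The bound on $n$ gives $r_0\le b/24$ and $\tau b\ge C_1\sqrt{s+\log d}$, with $C_1$ as large as we wish. The function $\Psi$ is 2-Lipschitz in its second argument. Lemma 3(ii) and (1) then give
$$|c_D(O)-\Psi(O,x)|\le2r_0,\qquad r_D(J)\ge\|x\|_J-2r_0.\tag{8}$$

Call $O$ *clean* if $x_j\ge b$ for all $j\in O$. Clean sets lie in $\mathrm{supp}(v_P)$, and by (8) they have $u_D=0$. Let $H=\sum_{O\text{ clean}}h(O)$, so that $H\le Z_D$.

**Sets that are not clean.** Fix such a set $O$, and put $y_k=2b+b(k/s)^{1/8}$. Let $k\in\{1,2,4,\dots\}$ be the largest value for which at least $k$ indices $j\in O$ have $x_j<y_k$. Define
$$J=\{j\in O:x_j<y_{2k}\}.$$
Then $k\le|J|<2k$ and $y_{2k}<4b$, and $O\setminus J$ is clean.

Removing $J$ leaves the first term of $\Psi$ unchanged. It never increases the integrand, and it makes the integrand zero for $y\le y_{2k}$. Before removal, the integrand is at least $y-b$ on $[b,2b]$ and at least $\sqrt k(y-y_k)$ on $[y_k,y_{2k}]$. Hence
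$$\Psi(O,x)-\Psi(O\setminus J,x)\ge\frac b6+\frac{\sqrt k\,(y_{2k}-y_k)^2}{6b}\ge4r_0+cb|J|^{3/4}s^{-1/4}.$$
By (8), with $j=|J|$,
$$h(O)\le h(O\setminus J)\,e^{-cC_1j(s/j)^{1/4}}.$$
The pair $(O\setminus J,J)$ determines $O$. So for every $U$ with $|U|\le2s$,
$$\sum_{O\subseteq U\text{ not clean}}h(O)\le H\sum_{j=1}^s\Big(\frac{2es}j\Big)^je^{-cC_1j(s/j)^{1/4}}\le10^{-3}H.$$
Thus $Z_D\le1.001H$, and the clean sets have total weight at least $1/1.001$. Grouping as in (7), the other sets have total weight at most $e\cdot10^{-3}$.

**Clean sets that miss too much.** The set $O^*=\{j:x_j\ge4b\}$ is clean and has $\Psi(O^*,x)=0$. There are at most $2^s$ clean sets. By (8), those with $\|(x-4b)_+\|_{O^c}>b\sqrt s$ have total weight at most
$$2^se^{4\tau r_0-\tau b\sqrt s}\,h(O^*)/Z_D\le10^{-3}.$$

After accounting for $\perp$, with probability at least $0.98$ the output satisfies $\|x\|_{O^c}\le5b\sqrt s$. This means $\|v_P\|_{O^c}\le\alpha/4$. Since $B_S\preceq I$, the restriction of $v_P$ to $O$ has loss at most $\alpha/4$. □

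## 6 Proof of Theorem 6 and 7

### 6.1 A family of instances

Let $G$ be a standard Gaussian vector and let $T$ have full row rank. For a unit vector $w$, set
$$x=TG\in\mathbb R^{d-1},\qquad y=\gamma\langle w,G\rangle+\sqrt{1-\gamma^2}\,\mathcal N(0,1).$$
If $w=T^Tu$, the generalized eigenvalues are $\gamma,0,\dots,0,-\gamma$, and $v_P=(u,1)/\sqrt2$. An output $\hat v$ with loss at most $\alpha$ then gives $\hat w=T^T\hat v_x$ with $\sin\angle(\hat w,w)\le\sqrt2\alpha$.

For fixed $T$, we may regard the algorithm as acting on records $(G,y)$. The KL divergence between the record laws for $w$ and $w'$ is at most $\gamma^2\|w-w'\|_2^2$.

Except in the range packing below, we take $w=p/\|p\|_2$, where $\langle p,e_0\rangle=1$ for a fixed unit vector $e_0$ and $\|p\|_2\le\sqrt2$. The map $p\mapsto w$ is 1-Lipschitz. On success, $\hat p=\hat w/\langle\hat w,e_0\rangle$ has norm at most 2, and
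$$\|\hat p-p\|_2\le\|\hat p\wedge p\|=\|\hat p\|_2\|p\|_2\sin\angle(\hat p,p)\le4\alpha.\tag{9}$$

**Lemma 5.** Let $t\in(-1,1)^K\mapsto w(t)$ be smooth and $\eta$-Lipschitz. If $f\in[-1,1]^K$ is computed from a $\rho$-CDP output, then $\sum_i\partial_{t_i}\mathbb Ef_i\lesssim n\gamma\eta\sqrt{\rho K}$.

*Proof.* Let $S_j$ be the score of record $j$ with respect to $t$. It has mean zero and covariance at most $2\gamma^2\eta^2I$. The sum equals $\sum_j\mathbb E\langle f,S_j\rangle$.

Let $f'$ be computed after resampling record $j$. By independence, $\mathbb E\langle f',S_j\rangle=0$ and $\mathbb E\langle f',S_j\rangle^2\le2\gamma^2\eta^2K$. Given the two datasets, the $\chi^2$ divergence between the output laws is at most $e^{2\rho}-1\le7\rho$. Cauchy–Schwarz gives $\mathbb E\langle f,S_j\rangle\le\sqrt{14\rho K}\,\gamma\eta$. □

### 6.2 Two packings

**Local packing.** The unit ball of $\mathbb R^{d-2}$ contains $M\ge4$ vectors $\theta$ that are $(s-2)$-sparse and $1/4$-separated, with $\log M\gtrsim V$. This follows from [Massart, 2007, Lemma 4.10], or from a volume argument when $s\asymp d$.

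Take $T=I$ and $p=(1,50\alpha\theta)$. By (9), a successful output identifies $\theta$. Lemma 4 applies with $a\lesssim\alpha^2\gamma^2$ and $t\lesssim\alpha\gamma$. It first gives $n\gtrsim V/(\alpha\gamma)^2$, so $n\alpha\gamma\gtrsim1$. It then gives $n_\epsilon\gtrsim V/(\alpha\gamma\epsilon)$ and $n_\rho\gtrsim\sqrt V/(\alpha\gamma\sqrt\rho)$.

**Range packing.** Take a maximal set of lines in $\mathbb R^{s-1}$ with pairwise sines greater than $4\alpha/\sqrt\kappa$. By Lemma 2 it has at least $(\sqrt\kappa/(4\alpha))^{s-2}$ members. For a unit vector $w$ on each line, use
$$T=\big(I-(1-1/\kappa)ww^T\big)^{1/2},\qquad u=\sqrt\kappa\,w .$$
Assumption 1 holds. Applying $T$ multiplies the tangent of the angle to $w$ by $\sqrt\kappa$. So success implies $\sin\angle(\hat v_x,w)\le2\alpha/\sqrt\kappa$, which identifies the line. Lemma 4 with $t=1$ gives $n_\epsilon\gtrsim s\log\kappa/\epsilon$ and $n_\rho\gtrsim\sqrt{s\log\kappa/\rho}$.

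### 6.3 The factor $\sqrt\kappa$

We place features at the vertices of cubes, and move the eigenvector along their edges. Set
$$q=\lfloor(s-2)/2\rfloor,\qquad k=\min\Big\{\lfloor\kappa/4\rfloor,\ \Big\lfloor\log_2\frac{d-2}q\Big\rfloor\Big\}.$$
Then $q\asymp s$, $k\ge1$ and $k\asymp\min\{\kappa,\ell\}$.

Take orthonormal vectors $e_0$, $g_{j,i}$ and $\xi_{j,\sigma}$, where $j\le q$, $i\le k$ and $\sigma\in\{\pm1\}^k$. Put
$$a_{j,\sigma}=k^{-1/2}\Big(\sum_i\sigma_ig_{j,i}+\xi_{j,\sigma}\Big).$$
The rows of $T$ are $e_0$, the vectors $a_{j,\sigma}/2$, and further orthonormal vectors as padding. Then $B\succeq I/(4k)$ and $B_{jj}\le1$. Also $B_S\preceq I$ whenever $S$ contains at most two features from each block.

For $\theta_j$ on an edge of $[-1,1]^k$, define $a_{j,\theta_j}$ by linear interpolation between the endpoints. Let
$$p=e_0+\delta\sum_ja_{j,\theta_j},\qquad\delta=80\alpha/\sqrt q .$$
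The eigenvector has at most $2q+2\le s$ nonzero entries, so Assumption 1 holds.

Let $\hat\theta_{j,i}$ be $\sqrt k\langle\hat p,g_{j,i}\rangle/\delta$, clipped to $[-1,1]$ (and zero if $\hat p$ is undefined). By (9), for every such $\theta$,
$$\frac1{qk}\sum_{j,i}\mathbb E|\hat\theta_{j,i}-\theta_{j,i}|\le\frac1{20}+2\cdot0.1=\frac14.\tag{10}$$

Draw the blocks independently. With probability $1/2$, $\theta_j$ is a uniform vertex. Otherwise it is a uniform point on a uniform edge, with free coordinate $i_j$, and we call the block *moving*. Let $M_{j,i}(\theta_j)=\mathbb E[\hat\theta_{j,i}\mid\theta_j]$.

Vertices carry half of the prior. So (10) shows that $\sigma_iM_{j,i}(\sigma)$ is at least $1/2$ on average over $j,i,\sigma$. By the fundamental theorem of calculus, the mean of $\partial_iM_{j,i}$ over the edges in direction $i$ equals $\mathbb E_\sigma[\sigma_iM_{j,i}(\sigma)]$. Therefore
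$$\mathbb E\sum_{j\text{ moving}}\frac{\partial}{\partial\theta_{j,i_j}}\mathbb E[\hat\theta_{j,i_j}\mid\theta]\ge\frac q4.\tag{11}$$

Now fix the chosen vertices and edges. The derivatives of $p$ in the free coordinates are orthogonal, each of norm $\delta\sqrt{3/(2k)}$. Lemma 5 bounds the sum in (11) by $Cn\alpha\gamma\sqrt{\rho/k}$. Hence $n_\rho\gtrsim s\sqrt k/(\alpha\gamma\sqrt\rho)$.

**PCA.** Use $z\sim\mathcal N(0,\frac12I+\gamma ww^T)$ and $\hat w=\hat v$. The KL divergence is at most $2\gamma^2\|w-w'\|_2^2$, and the score covariance is at most $4\gamma^2\eta^2I$. The local packing applies as before. So does the argument above, with $k=1$ and the vectors $\xi_{j,\sigma}$ omitted. This proves Theorem 6. □

### 6.4 Proof of Theorem 7

Keep $q$ and $\delta$. Let $N=\lceil C_2V\rceil$ for a large constant $C_2$, and let $k=\lfloor\log((d-2)/q)/\log N\rfloor$. If $k=0$, then $V/\log V\lesssim s$ and Theorem 6 suffices. Otherwise $K:=qk\gtrsim V/\log V$. We may assume $n\le V/(\alpha\gamma\sqrt\rho)$.

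Let $\sigma$ now range over the $N^k$ cell centers of a regular grid in $[-1,1]^k$, and put
$$a_{j,\sigma}=k^{-1/2}\sum_i\sigma_ig_{j,i}+\xi_{j,\sigma}/N.$$
Build $T$ as before. For $\kappa\ge4N^2$, every $p=e_0+\delta\sum_ja_{j,\sigma_j}$ gives an instance in the model.

For arbitrary $\theta\in[-1,1]^K$, consider
$$p(\theta)=e_0+\delta k^{-1/2}\sum_{j,i}\theta_{j,i}g_{j,i}.$$
Its law need not belong to the model, but it is within total variation distance $O(\alpha\gamma/N)$ of one that does. By Lemma 4 and Pinsker's inequality, the two output laws are within distance $0.01$ when $C_2$ is large. So (10) holds throughout the cube, with $0.3$ in place of $1/4$.

Now let each coordinate of $\theta$ independently be a uniform sign with probability $1/2$, and uniform on $[-1,1]$ otherwise. The calculation leading to (11) gives an expected sum of derivatives of at least $K/5$. Lemma 5, with $\eta=80\alpha/\sqrt K$, bounds that sum by $Cn\alpha\gamma\sqrt\rho$. Thus $n\gtrsim K/(\alpha\gamma\sqrt\rho)$. □
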